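# Norm Decay Makes Learning Rate Annealing Robust Without Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealing lets stochastic gradient descent tolerate an overestimated learning rate, but the known guarantee requires projecting onto a bounded domain and scales with its diameter. We ask whether regularization can replace the projection. Ordinary weight decay cannot. We show that *norm decay*, which shrinks the iterate by a given length instead of a given fraction, can. With polynomial annealing of degree $p$ and a stepsize overestimated by a factor $\rho$, the last iterate of $T$ unprojected steps has error $\tilde O(\rho^{1/(2p+1)}RG/\sqrt T)$ with high probability, for $\rho$ up to about $\sqrt T$. Here $R$ is the initial distance to a minimizer and $G$ bounds the gradients, and the method knows none of $R,G,\rho$. We then determine how robust SGD with predetermined stepsizes and a fixed radial penalty can be in expectation. If $R$ is known only up to a factor $\rho$, the optimal overhead is $(1/\sqrt2+o(1))\ln\rho$, attained by norm decay with a stretched-exponential schedule. Time-varying penalties cannot improve the order.

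## 1 Introduction

Stochastic gradient descent (SGD) is usually run with stepsizes $\eta_t=\eta h(\frac{t-1}{T})$, where $h$ is a decaying schedule and $\eta$ is tuned on a grid. Attia and Koren (2025) showed that the decay makes a coarse grid less costly. If $\eta$ is $\rho$ times its tuned value and $h(u)=(1-u)^p$, projected SGD has expected error $O(\rho^{1/(2p+1)}DG/\sqrt T)$, up to a lower-order term, on convex problems over a domain of diameter $D$. A fixed stepsize loses the full factor $\rho$.

Their analysis discards the early, overly large steps and starts from an intermediate iterate. The projection guarantees that this iterate is within distance $D$ of the minimizer, so the robustness comes from the schedule and the projection together. They note the dependence on $D$, instead of the initial distance $R$, as a limitation. For linear decay it costs a factor $(D/R)^{2/3}$. Their experiments, like most practice, describe no projection, and their deep network is trained with weight decay.

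This suggests a question: *can a regularizer take the place of the projection, and how much robustness can it provide?* We show that the answer depends on the regularizer. A squared norm provides none, while the norm itself is asymptotically optimal among radial penalties.

### 1.1 Summary of contributions

We minimize a convex function over $\mathbb R^d$, starting from $x_1=0$, using stochastic subgradients $g_t$ of norm at most $G$. *SGD with norm decay* is the proximal method for the penalty $\lambda_t\|x\|$:

$$
x_{t+1}=\Big(1-\frac{\eta_t\lambda_t}{\|x_t-\eta_tg_t\|}\Big)_+(x_t-\eta_tg_t). \tag{1}
$$

- **Robustness without a diameter.** We give a rule for $\lambda_t$ that uses only the shape of the schedule, a confidence level and the largest gradient norm seen so far. It yields a high-probability guarantee for every non-increasing schedule (Theorem 1). For polynomial and cosine annealing we recover the exponents of Attia and Koren with $R$ in place of $D$, up to a doubly logarithmic factor (Corollary 2).

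- **The exact price in expectation.** Suppose $G=1$ and $R\in[1,\rho]$, and call the worst ratio between the expected error and $R/\sqrt T$ the *price*. Over all predetermined stepsizes and all fixed radial penalties, the optimal price is $(1/\sqrt2+o(1))\ln\rho$ (Theorem 3). It is attained by a constant $\lambda$ and stepsizes close to $(1-\frac tT)\rho^{\sqrt{1-t/T}}/\sqrt T$.

- **Limits of regularization.** Scheduled penalties, projections onto changing balls and resets to $x_1$ still pay $\Omega(\log\rho)$ (Theorem 4). Methods that are linear in the gradients, including SGD with any weight decay, momentum and averaging, get no robustness from annealing (Appendix B).

The resulting picture, for $\rho\to\infty$ and $\ln\rho=o(\sqrt T)$, is as follows.

| Method | Optimal price | Source |
|---|---|---|
| Predetermined linear methods | $\Theta(\min\{\sqrt\rho,\sqrt T\})$ | Appendix B |
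| SGD with a fixed radial penalty | $(1/\sqrt2+o(1))\ln\rho$ | Theorem 3 |
| SGD with time-varying radial penalties | $\Theta(\log\rho)$ | Theorems 3 and 4 |
| Arbitrary algorithms | $\Theta(\sqrt{\log\rho})$ | McMahan and Orabona (2014); Carmon and Hinder (2024) |

To our knowledge, these are the first guarantees for SGD with predetermined stepsizes whose price for an unknown initial distance is subpolynomial.

### 1.2 Overview of approach and key ideas

Let $S_t$ and $Q_t$ be the sums of the remaining stepsizes and of their squares. Far from the minimizer, gradients do not push outward on average, while norm decay pulls inward at speed $\lambda$. From time $t$ on, the noise can move the iterate outward by about $G\sqrt{Q_t}$ and the decay can bring it back by $\lambda S_t$. If the second quantity dominates, the iterate stays in a ball that shrinks with the schedule until its radius is comparable to $R$. No knowledge of $R$ is needed.

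In expectation, the rare runs that leave this ball matter. Heuristically, with $G=1$, an escape starting at time $t$ has probability $\exp(-\lambda^2S_t^2/2Q_t)$ and costs $\lambda^2S_t$. Balancing these at every scale gives $\ln(\lambda S_t)\approx\lambda\sqrt{2(T-t)}$, which explains both the schedule and the constant. To prove the upper bound, we start the last-iterate analysis at a *stopping time*, the moment of escape. For the lower bounds, we force an escape at each scale by a change of measure, and show that the $T$ steps cannot make all these escapes unlikely.

### 1.3 Additional related work

**Adaptive and parameter-free methods.** Methods that adapt to the trajectory can handle an unknown distance (McMahan and Orabona, 2014; Carmon and Hinder, 2022; Ivgi et al., 2023; Cutkosky and Mhammedi, 2024). The best of them depend on $\rho$ more mildly than our method does, and Theorem 4 shows that in expectation this gap is unavoidable. Our notion of price is that of Carmon and Hinder (2024). We borrow from Cutkosky (2019) the device of clipping gradients at their running maximum, which we use only in the analysis.

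**Norm penalties and sharpness.** The closest use of an unsquared norm is by Lawrence et al. (2025), who estimate the initial distance by solving a norm-regularized empirical risk minimization problem. Norm penalties also appear within parameter-free mirror descent (Jacobsen and Cutkosky, 2022). Geometrically decaying stepsizes are known to converge linearly on sharp functions (Goffin, 1977; Davis et al., 2019). Our mechanism is related, since the penalty creates linear growth far from the minimizer.

**Last-iterate analyses.** Lemma 1 adapts the moving-comparator technique of Zamani and Glineur (2025) and Liu and Zhou (2024). Grimmer and Shen (2026) and Condat and Richtárik (2026) obtain exact bounds and optimal schedules in the smooth case, with the problem parameters known.

## 2 Preliminaries

### 2.1 Problem setup

Let $f:\mathbb R^d\to\mathbb R$ be convex, with a minimizer $x^\star$ and minimum $f^\star$. At any point $x$, the oracle returns a random vector of norm at most $G$ whose mean lies in $\partial f(x)$. In particular, $f$ is $G$-Lipschitz. We translate so that $x_1=0$, and let $R>0$ be any upper bound on $\|x^\star\|$. We write $\mathbb E_t$ for expectation given $g_1,\dots,g_{t-1}$, and set

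$$
r_t=\|x_t-x^\star\|,\qquad S_t=\sum_{s=t}^T\eta_s,\qquad Q_t=\sum_{s=t}^T\eta_s^2 .
$$

**Robustness to misspecification.** The tuned base stepsize is of order $R/(G\sqrt T)$. A stepsize tuned for radius $\rho$ therefore overestimates by a factor of at most $\rho$ when $R\in[1,\rho]$. With $G=1$, the *price* of a method is

$$
\sup_{1\le R\le\rho}\ \sup_{\text{problems with }\|x^\star\|\le R}\ \frac{\sqrt T}{R}\,\mathbb E[f(x_{T+1})-f^\star].
$$

### 2.2 Convergence analysis with norm decay

We use three lemmas, proved in Appendix A. The first two concern iteration (1) with positive deterministic stepsizes and bounded $\lambda_t\ge0$, which may depend on $g_1,\dots,g_t$.

**Lemma 1.** *Fix $k\le T$.*

*(a) If $\lambda_t\equiv\lambda$, then*

$$
\mathbb E_k[f(x_{T+1})-f^\star]\le\lambda R+\frac{r_k^2}{2S_k}+2G^2\sum_{t=k}^T\frac{\eta_t^2}{S_t}.
$$

*(b) If the stepsizes are non-increasing, then with probability at least $1-\delta$,*

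$$
f(x_{T+1})-f^\star\le\frac{r_k^2}{S_k}+2G^2\sum_{t=k}^T\frac{\eta_t^2}{S_t}+\sum_{t=k}^T\eta_t\lambda_t^2+2\eta_kG^2\ln\frac1\delta .
$$

Let $e_t=(x_t-x^\star)/r_t$, with $e_t=0$ if $r_t=0$, and let $\xi_t=-\eta_t\langle g_t,e_t\rangle$. By convexity, $\mathbb E_t\xi_t\le0$.

**Lemma 2.** *We always have $r_{t+1}\le\max\{R,\ r_t+\eta_t\|g_t\|\}$. If $r_t>0$ and $r_{t+1}>KR$ for some $K\ge1$, then*

$$
r_{t+1}\le r_t+\xi_t+\frac{\eta_t^2\|g_t\|^2}{2r_t}-\sqrt{1-K^{-2}}\;\eta_t\lambda_t .
$$

**Lemma 3.** *Let $X_t$ be determined by $g_1,\dots,g_t$, with $\mathbb E_tX_t\le0$ and $|X_t|\le c_t$ for constants $c_t>0$. For all $s\le T$ and $y>0$,*

$$
\mathbb P\Big(\sum_{i=j}^{t-1}X_i\ge y\ \text{ for some } s\le j\le t\le T+1\Big)\le2\exp\Big(-\frac{y^2}{2\sum_{i\ge s}c_i^2}\Big).
$$

## 3 Robustness with high probability

In this section the method knows neither $R$ nor $G$. Fix $\delta\in(0,1/3)$, let $M_t=\max_{s\le t}\|g_s\|$ with $M_0=0$, and set

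$$
\lambda_t=\alpha_tM_t,\qquad \alpha_t=24\,\eta_t\sqrt{\frac{\ell_t}{Q_t}},\qquad \ell_t=\ln\frac4\delta+2\ln\Big(1+\log_4\frac{Q_1}{Q_t}\Big). \tag{2}
$$

The coefficients $\alpha_t$ do not change when all stepsizes are rescaled, so the base stepsize remains the only parameter to tune.

**Theorem 1.** *Let $\eta_1\ge\dots\ge\eta_T>0$, and run (1) with the rule (2). For a universal constant $C$, with probability at least $1-3\delta$,*

$$
f(x_{T+1})-f^\star\le C\min_{k\le T}\bigg\{\frac{\big(R+\eta_1G\ln\frac1\delta\big)^2}{S_k}+G^2\Big(\eta_k\ell_k+\sum_{t=k}^T\frac{\ell_t\eta_t^3}{Q_t}\Big)\bigg\}.
$$

The bound minimizes over suffixes, as in Attia and Koren (2025). The diameter has been replaced by the initial distance plus roughly the length of one step.

**Corollary 2.** *Let $h$ be non-increasing with $c_1(1-u)^p\le h(u)\le c_2(1-u)^p$, where $p\ge1$ and $c_1,c_2>0$. Let $\eta_t=\eta h(\frac{t-1}T)$ with $\eta=\rho R/(G\sqrt T)$ and $1\le\rho\le\sqrt T/\ln\frac1\delta$. With probability at least $1-3\delta$,*

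$$
f(x_{T+1})-f^\star=O\Big(\rho^{\frac1{2p+1}}\cdot\frac{RG}{\sqrt T}\cdot\ln\frac{\ln(e\rho)}{\delta}\Big),
$$

*where the constant depends only on $p,c_1,c_2$.*

Linear decay gives the exponent $1/3$. Cosine annealing, $h(u)=\sin^2(\frac\pi2(1-u))$, satisfies the assumption with $p=2$ and gives $1/5$.

*Proof.* With $n=T-t+1$, we have $\eta_t\asymp\eta(n/T)^p$, $S_t\asymp n\eta_t$ and $Q_t\asymp n\eta_t^2$. Take $k=T-N+1$, where $N=\lceil T\rho^{-2/(2p+1)}\rceil$. Then $s=N/T\asymp\rho^{-2/(2p+1)}$ and $\ell_k=O(\ln(\ln(e\rho)/\delta))$. For $t\ge k$ we have $\ell_t\le\ell_k+O(\ln(eN/n))$, so

$$
\sum_{t\ge k}\frac{\ell_t\eta_t^3}{Q_t}=O\Big(\frac{\eta}{T^p}\sum_{n\le N}n^{p-1}\Big(\ell_k+\ln\frac{eN}n\Big)\Big)=O(\eta s^p\ell_k).
$$

Also $\eta_1G\ln\frac1\delta=O(R)$. Theorem 1 therefore gives $\frac{RG}{\sqrt T}\cdot O\big(\frac1{\rho s^{p+1}}+\rho s^p\ell_k\big)$, which is the claim. ∎

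**Remark.** No algorithm satisfies such a bound in expectation, by a two-point argument in the style of Carmon and Hinder (2024). Let $G=1$, and suppose the expected error is at most $\kappa R/\sqrt T$ at radius $R$, for a constant $\kappa$. For large $T$, consider $\epsilon|x-R|$ and $\epsilon|x|$ with $\epsilon=4\kappa/\sqrt T$ and gradients in $\{\pm1\}$. On the first problem the output is at least $R/2$ with probability at least $1/2$. The likelihood ratio of the two transcripts has second moment $e^{O(\kappa^2)}$, so this also happens with constant probability on the second. There the error is $\Omega(R/\sqrt T)$, although the minimizer lies within radius $R/\rho$ for every $\rho$.

### 3.1 Proof of Theorem 1

Fix the deterministic index $k$ attaining the minimum, and let $\Lambda_t=\sum_{s\ge t}\eta_s\alpha_s$. Since $\ell_t\ge1$ is non-decreasing and $Q_t$ is decreasing,

$$
\Lambda_t\ge24\sqrt{\ell_t/Q_t}\,\sum_{s\ge t}\eta_s^2=24\sqrt{\ell_tQ_t}. \tag{3}
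$$

**Normalizing the noise.** Let $\bar g_t$ be $g_t$ clipped to norm $M_{t-1}$, so that $\|g_t-\bar g_t\|=\Delta_t:=M_t-M_{t-1}$. Define

$$
\zeta_t=-\langle\bar g_t-\mathbb E_t\bar g_t,\,e_t\rangle/M_{t-1},
$$

with $\zeta_t=0$ if $M_{t-1}=0$. Then $\mathbb E_t\zeta_t=0$ and $|\zeta_t|\le2$. As $\langle\mathbb E_tg_t,e_t\rangle\ge0$,

$$
\xi_t\le\eta_tM_{t-1}\zeta_t+\eta_1(\Delta_t+\mathbb E_t\Delta_t). \tag{4}
$$

We have $\sum_t\Delta_t\le G$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we also have $\mathbb E_te^{-\Delta_t/G}\le e^{-\mathbb E_t\Delta_t/(2G)}$. Multiplying over $t$ and applying Markov's inequality, with probability at least $1-\delta$,

$$
\sum_t\mathbb E_t\Delta_t\le2G\big(1+\ln\tfrac1\delta\big). \tag{5}
$$

Next, group the indices $i$ by the value of $m=1+\lfloor\log_4(Q_1/Q_i)\rfloor$. If $s$ is the first index in the group of $i$, then $Q_s\le4Q_i$. Apply Lemma 3 from $s$, with $X_t=\eta_t\zeta_t$ and $y=\sqrt{8Q_s\ln(4m^2/\delta)}$. The failure probability is at most $\delta/(2m^2)$, and $y\le6\sqrt{\ell_iQ_i}$. By a union bound and (3), with probability at least $1-\delta$,

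$$
\sum_{t=i}^{k-1}\eta_t\zeta_t\le\tfrac14\Lambda_i\qquad\text{for all }i\le k. \tag{6}
$$

**Bounding $r_k$.** Assume (5) and (6). Call step $t$ *outer* if $r_t>M_t\sqrt{Q_t}$ and $r_{t+1}>2R$. For an outer step, Lemma 2 with $K=2$ gives

$$
r_{t+1}\le r_t+\xi_t+\frac{M_t\eta_t^2}{2\sqrt{Q_t}}-\frac{\sqrt3}2\eta_t\alpha_tM_t\le r_t+\xi_t-\frac12\eta_t\alpha_tM_{t-1}.
$$

For any other step, $r_{t+1}\le2R+2M_t\sqrt{Q_t}\le2R+2\eta_1G+2M_t\sqrt{Q_{t+1}}$.

Let $j\le k$ be the smallest index such that steps $j,\dots,k-1$ are all outer. Then $r_j\le2R+2\eta_1G+2M_{j-1}\sqrt{Q_j}$, including when $j=1$. Put $w_t=\eta_t(\zeta_t-\alpha_t/2)$. By (4) and (5),

$$
r_k\le2R+\eta_1G\big(5+2\ln\tfrac1\delta\big)+2M_{j-1}\sqrt{Q_j}+\sum_{t=j}^{k-1}M_{t-1}w_t .
$$

By (6), $W_i:=\sum_{t=i}^{k-1}w_t\le\frac12\Lambda_k-\frac14\Lambda_i$ for all $i\le k$. Summation by parts gives

$$
\sum_{t=j}^{k-1}M_{t-1}w_t=M_{j-1}W_j+\sum_{i=j+1}^{k-1}\Delta_{i-1}W_i\le\tfrac12G\Lambda_k-\tfrac14M_{j-1}\Lambda_j .
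$$

By (3), the negative term absorbs $2M_{j-1}\sqrt{Q_j}$. Hence

$$
r_k\le2R+\eta_1G\big(5+2\ln\tfrac1\delta\big)+\tfrac12G\Lambda_k .
$$

**Conclusion.** Substitute this into Lemma 1(b). We have $\lambda_t\le G\alpha_t$ and $\eta_t\alpha_t^2=576\,\ell_t\eta_t^3/Q_t$. By Cauchy–Schwarz, $\Lambda_k^2/S_k\le\sum_{t\ge k}\eta_t\alpha_t^2$. Finally, monotonicity gives $Q_t\le\eta_tS_t$, so $\eta_t^2/S_t\le\eta_t^3/Q_t$. These bounds yield the theorem. ∎

## 4 Robustness in expectation

We now take $G=1$ and consider fully predetermined methods, which may depend on $\rho$ and $T$. A *fixed-penalty method* has the form

$$
x_{t+1}=\operatorname{prox}_{\eta_t\psi}(x_t-\eta_tg_t).
$$

Here the $\eta_t>0$ are arbitrary, and $\psi:\mathbb R^d\to[0,\infty]$ is closed, convex and radial, with $\psi(0)=0$. Examples are weight decay, norm decay and projection onto a ball.

**Theorem 3.** *Let $\rho\to\infty$ with $\ln\rho=o(\sqrt T)$. The optimal price among fixed-penalty methods is*

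$$
\Big(\frac1{\sqrt2}+o(1)\Big)\ln\rho .
$$

*More precisely, fix $\theta\in(0,1/10)$, and put $B=(1+2\theta)\ln\rho$ and $w_t=\sqrt{(T-t+1)/T}$. Norm decay with*

$$
\eta_t=\frac{\rho^{-\theta}}{\sqrt T}\,w_t^2e^{Bw_t},\qquad\lambda_t\equiv\lambda=\frac{B}{(1-6\theta)\sqrt{2T}} \tag{7}
$$

*has price at most $(1/\sqrt2+O(\sqrt\theta)+o(1))\ln\rho$ in every dimension. The lower bound holds already in dimension one.*

On the real line, the proximal map of a radial penalty is odd, non-decreasing and $1$-Lipschitz. The next result allows any such map at each step.

**Theorem 4.** *There are universal constants $c,\rho_0>0$ with the following property. Let $\rho\ge\rho_0$, let $\eta_t\ge0$ be deterministic, and let $J_t:\mathbb R\to\mathbb R$ be deterministic, odd, non-decreasing and $1$-Lipschitz. Then the method $x_{t+1}=J_t(x_t-\eta_tg_t)$ has price at least $c\min\{\ln\rho,\sqrt T\}$.*

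### 4.1 Proof of the upper bound in Theorem 3

The parameter $\theta$ is fixed, and all asymptotic estimates are uniform over problems and over $R\in[1,\rho]$.

**Estimates on the schedule.** Put $b_t=\lambda S_t$. Uniformly over $w_t\ge\theta/4$, comparing sums with integrals gives $S_t\sim2Tw_t\eta_t/B$ and $Q_t\sim Tw_t\eta_t^2/B$. In this range, therefore,

$$
b_t=\Theta(\rho^{-\theta}e^{Bw_t}),\qquad\frac{b_t^2}{2Q_t}\sim\frac{Bw_t}{(1-6\theta)^2},\qquad\eta_t=o(\lambda b_t). \tag{8}
$$

As $\lambda=o(1)$, also $\eta_t=o(b_t)$ and $b_{t+1}\sim b_t$.

We need one estimate valid for all $t$. Let $\beta=B/\sqrt T\le1$, $n=T-t+1$ and $m=\min\{n,\sqrt n/\beta\}$, so that $\eta_t\propto ne^{\beta\sqrt n}$. For $0\le i<m/2$ we have $\eta_{t+i}\ge\eta_t/(2e)$, and so $S_t\ge m\eta_t/(4e)$. Also, with $\eta_{T+1}=0$,

$$
\frac{\eta_{t+1}}{\eta_t}\le\Big(1-\frac1n\Big)e^{-\beta/(2\sqrt n)}\le1-\frac1{4m}.
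$$

Thus $\eta_t^2/S_t\le16e(\eta_t-\eta_{t+1})$, which gives

$$
\sum_{s\ge t}\eta_s^2/S_s\le16e\,\eta_t. \tag{9}
$$

Let $k$ be the last index with $b_k\ge\theta^{-3/2}R$. By (8), $b_1=\Theta(\rho^{1+\theta})$, while $b_t=o(1)$ when $w_t\le\theta/2$. So $k$ exists, $w_k\ge\theta/2$, and $b_k\sim\theta^{-3/2}R$.

**Excursions.** Call a step $t<k$ *outer* if $r_t>\theta b_t$ and $r_{t+1}>\theta^{-1/2}R$. For large $\rho$, Lemma 2 and (8) show that outer steps satisfy

$$
r_{t+1}\le r_t+\xi_t-(1-2\theta)\lambda\eta_t .
$$

All other steps $t<k$ satisfy $r_{t+1}\le2\theta b_{t+1}$, and $r_1\le2\theta b_1$. Hence for every $t\le k$ there is $j\le t$ with

$$
r_t\le(1-2\theta)b_t-(1-4\theta)b_j+\sum_{i=j}^{t-1}\xi_i. \tag{10}
$$

Partition $\{1,\dots,k\}$ into $O(B)$ intervals such that $b_j\ge(1-\theta)b_s$ for every $j$ in the interval with first index $s$. Let $\mathcal E_s(c)$ be the event that $\sum_{i=j}^{t-1}\xi_i\ge cb_j$ for some $j$ in that interval and some $t\ge j$. By Lemma 3 and (8), for large $\rho$,

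$$
\mathbb P(\mathcal E_s(1-4\theta))\le2e^{-Bw_s},\qquad\mathbb P(\mathcal E_s(\theta))\le2e^{-\Omega(B)}. \tag{11}
$$

**Starting from a stopping time.** Let $\tau$ be the first $t\le k$ with $r_t>b_t$, or $k$ if there is none. Lemma 2 gives $r_\tau\le2b_\tau$. Apply Lemma 1(a) on each event $\{\tau=t\}$. With (8) and (9), this gives

$$
\mathbb E[f(x_{T+1})-f^\star]\le\lambda R+\lambda\,\mathbb E\Big[\frac{r_\tau^2}{2b_\tau}+o(1)\,b_\tau\Big].
$$

The bracket is at most $3b_\tau$. We split its expectation into three cases.

1. Suppose $\tau<k$. By (10), $\mathcal E_s(1-4\theta)$ occurs for some $s\le\tau$, and $b_\tau\le b_s$. By (8) and (11), the contribution is at most $6\sum_sb_se^{-Bw_s}=O(B\rho^{-\theta})=o(1)$.

2. Suppose $\tau=k$ and $r_k>3\theta b_k$. The sum in (10) exceeds $(1-4\theta)(b_j-b_k)+\theta b_k\ge\theta b_j$, so some $\mathcal E_s(\theta)$ occurs. By (11), the contribution is $o(b_k)=o(R)$.

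3. Otherwise the bracket is at most $(\frac92\theta^2+o(1))b_k=(\frac92\sqrt\theta+o(1))R$.

The expected error is thus at most $(1+\frac92\sqrt\theta+o(1))\lambda R$. This proves the claim about (7). Letting $\theta\to0$ slowly proves the upper bound. ∎

### 4.2 Proof of the lower bound in Theorem 3

Let $L=\ln\rho$. Suppose that, along some sequence, the price is at most $aL/\sqrt2$ for a fixed $a\in(0,1)$. The error at radius $R\in[1,\rho]$ is then at most $\lambda R$, where $\lambda=aL/\sqrt{2T}=o(1)$. Fix $\theta>0$ small enough that

$$
(1+\theta)^4(1+2\theta)^2a^2<(1-\theta)^2,\qquad\theta<1,
$$

and put $\epsilon_0=(1+\theta)\lambda$ and $\epsilon=(1+2\theta)\lambda$.

**A distant minimizer forces a weak penalty.** On $\epsilon_0|x-\rho|$ with exact gradients, the guarantee requires $x_{T+1}\ge r_0:=\theta\rho/(1+\theta)$. In particular, $\epsilon_0S_1\ge r_0$.

Moreover, the right derivative of $\psi$ is at most $\epsilon_0$ on $[0,r_0)$. If it were larger at some $r$ in this interval, then $\operatorname{prox}_{\eta\psi}(r+\eta\epsilon_0)\le r$ for all $\eta$, and the iterates would never pass $r$. Consequently,

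$$
\operatorname{prox}_{\eta\psi}(y)\ge\min\{r_0,\ y-\eta\epsilon_0\}\qquad(y\ge0). \tag{12}
$$

**A minimizer at the origin.** Now take $f(x)=\theta\lambda|x|$ and $g_t=-\zeta_t\operatorname{sgn}(x_t)$. Here $\operatorname{sgn}(0)=1$, and the $\zeta_t$ are independent signs of mean $-\theta\lambda$. The guarantee at radius $1$ gives $\mathbb E|x_{T+1}|\le1/\theta$. Let $Y_s=\sum_{t\ge s}\eta_t(\zeta_t-\epsilon_0)$. Iterating (12) from any index $k$ gives

$$
|x_{T+1}|\ge\min\Big\{Y_k,\ r_0+\min_{k<s\le T+1}Y_s\Big\}. \tag{13}
$$

We use a standard anticoncentration fact. Let $Z=\sum_t\eta_t\tilde\zeta_t$, where the $\tilde\zeta_t$ are centered versions of independent signs with means in $[-\frac12,\frac12]$. Then $\mathbb EZ^4=O((\mathbb EZ^2)^2)$, so $\mathbb EZ_+=\Omega((\sum_t\eta_t^2)^{1/2})$. By the Paley–Zygmund inequality, $Z\ge c_0(\sum_t\eta_t^2)^{1/2}$ with probability at least $c_0$, for a universal $c_0>0$.

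**Forcing an escape.** Fix $\sigma$ with $1\le\epsilon\sigma\le\rho^{1-\theta}$. For large $\rho$ we have $\sigma\le S_1$. Let $k$ be the last index with $S_k\ge\sigma$ or $c_0\sqrt{Q_k}\ge2\epsilon\sigma$. Define $\tilde{\mathbb P}$ by raising the mean of $\zeta_t$, for $t\ge k$, by

$$
\mu_t=2(1+\theta)\epsilon\min\{1,S_t/\sigma\}.
$$

For $t\ge k$ we can then write $\zeta_t-\epsilon_0=\tilde\zeta_t+\mu_t-\epsilon$, with $\tilde\zeta_t$ centered under $\tilde{\mathbb P}$. Furthermore,

$$
\sum_{t\ge k}\eta_t(\mu_t-\epsilon)\ge\int_0^{S_k}\big(2(1+\theta)\epsilon\min\{1,s/\sigma\}-\epsilon\big)\,ds .
$$

The integral is at least $\theta\epsilon\sigma$ if $S_k\ge\sigma$, and at least $-\epsilon\sigma$ otherwise. In both cases, anticoncentration gives $\tilde{\mathbb P}(Y_k\ge\theta\epsilon\sigma)\ge c_0$.

By the choice of $k$, we have $S_{k+1}<\sigma$ and $Q_{k+1}=O(\epsilon^2\sigma^2)$. Kolmogorov's maximal inequality gives $\tilde{\mathbb P}(\min_{s>k}Y_s<-r_0/2)=O(\rho^{-2\theta})$. By (13), the event $\mathcal E=\{|x_{T+1}|\ge\theta\epsilon\sigma\}$ satisfies $\tilde{\mathbb P}(\mathcal E)\ge c_0/2$ for large $\rho$.

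**Changing measure.** The ratio $\mathcal L=d\tilde{\mathbb P}/d\mathbb P$ is a product of independent factors $1+X_t$ with $\mathbb EX_t=0$, $|X_t|=o(1)$ and $\mathbb EX_t^2\sim\mu_t^2$. Taylor expansion gives, for large $\rho$,

$$
\mathbb E\mathcal L^{1+\theta}\le\exp\Big(\tfrac12\theta(1+\theta)^2\sum_{t\ge k}\mu_t^2\Big).
$$

Hölder's inequality gives $\mathbb P(\mathcal E)\ge\tilde{\mathbb P}(\mathcal E)^{(1+\theta)/\theta}(\mathbb E\mathcal L^{1+\theta})^{-1/\theta}$. Markov's inequality gives $\mathbb P(\mathcal E)\le1/(\theta^2\epsilon\sigma)$. Since $S_t<\sigma$ for all $t>k$, we obtain

$$
\ln(\epsilon\sigma)\le O(1)+2(1+\theta)^4\epsilon^2\sum_{t:\,S_t<\sigma}(S_t/\sigma)^2 .
$$

Integrate against $d\sigma/\sigma$ over the allowed range, as in proofs of Hardy-type inequalities. Each $t$ contributes at most $\int_{S_t}^\infty S_t^2\sigma^{-3}d\sigma=\frac12$ to the integrated sum. Therefore

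$$
\tfrac12(1-\theta)^2L^2\le O(L)+(1+\theta)^4\epsilon^2T=O(L)+\tfrac12(1+\theta)^4(1+2\theta)^2a^2L^2 .
$$

This contradicts the choice of $\theta$. ∎

### 4.3 Proof of Theorem 4

Time-varying maps need not satisfy (12), so we couple two runs directly. Suppose the price is at most $\lambda\sqrt T$ with $\lambda>0$, and set $\epsilon=100\lambda$. We may assume $\epsilon\le1/200$, since otherwise $\lambda\sqrt T=\Omega(\sqrt T)$. Running on $\epsilon|x-\rho|$ with exact gradients shows that $\epsilon S_1\ge\rho/2$. Fix $R\in[1,\rho/2]$.

**Two runs.** The first run minimizes $\epsilon|x|$ with $g_t=-\zeta_t\operatorname{sgn}(x_t)$, where the $\zeta_t$ are independent signs of mean $-\epsilon$. Its magnitudes $y_t=|x_t|$ satisfy

$$
y_{t+1}=J_t(|y_t+\eta_t\zeta_t|),\qquad\mathbb Ey_{T+1}\le1 .
$$

The second run minimizes the function with slopes $-1$, $-\epsilon$ and $+1$ on $(-\infty,0)$, $[0,R)$ and $[R,\infty)$. Its gradient is $-\chi_t$ on $[0,R)$, where the $\chi_t$ are independent signs of mean $\epsilon$, and is exact elsewhere. Its magnitudes $q_t$ satisfy $q_{t+1}=J_t(|q_t+\eta_t\chi_t|)$ when the iterate lies in $[0,R)$, and $q_{t+1}=J_t(|q_t-\eta_t|)$ otherwise. Its error is at least $\epsilon(R-q_{T+1})_+$, so

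$$
\mathbb P(q_{T+1}<7R/8)\le0.08 .
$$

In both cases $q_{t+1}\le J_t(\max\{q_t+\eta_t\chi_t,\eta_t\})$. Under any coupling, the gap $\Gamma_t=(q_t-y_t)_+$ therefore satisfies

$$
\Gamma_{t+1}\le\max\{\Gamma_t+\eta_t(\chi_t-\zeta_t),\ \eta_t\}. \tag{14}
$$

Let $k$ be the last index with $\epsilon S_k\ge R$ or $\eta_k\ge R/2$.

**Steps before $k$.** Define $a_1=0$ and $a_{t+1}=J_t(\max\{a_t-\eta_t,\eta_t\})$. By induction, $q_t\le a_t+R$ always. Indeed, the argument of $J_t$ in the second run is at most $R+\max\{a_t-\eta_t,\eta_t\}$, and $J_t$ is monotone and $1$-Lipschitz.

If $k>1$, let $s<k$ be the last index at which this maximum equals $\eta_s$. The index $1$ always qualifies. If $\zeta_s=1$, then $y_{s+1}\ge a_{s+1}$, and by induction $y_k\ge a_k$. Thus forcing at most one sign ensures $\Gamma_k\le R$.

**The coupling.** Let $W=\{t>k:\epsilon S_t\ge R/100\}$. Define $\tilde{\mathbb P}$ by taking the pairs $(\zeta_t,\chi_t)$ independent over time, as follows.

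- For $t<k$, use the original marginals independently, except that $\zeta_s=1$.
- Set $\zeta_k=1$ and $\chi_k=-1$.
- For $t\in W$, give $\zeta_t$ mean $101\epsilon$, keep the law of $\chi_t$, and couple so that $\zeta_t\ge\chi_t$.
- For all remaining $t$, use the original marginals, coupled so that $\zeta_t\le\chi_t$.

Step $k$ gives $\Gamma_{k+1}\le(R-2\eta_k)_+$, which is zero if $\eta_k\ge R/2$. If instead $\eta_k<R/2$, then $\epsilon S_k\ge R$, and so $\epsilon\sum_{t\in W}\eta_t\ge R/2$. In this case $U=\sum_{t\in W}\eta_t(\zeta_t-\chi_t)$ has mean $m\ge50R$ and variance at most $Rm$, because all steps after $k$ are smaller than $R/2$. Chebyshev's inequality gives $\tilde{\mathbb P}(U<R)<0.03$. In both cases, (14) shows that the gap after $W$ is at most $R/2$ with probability at least $0.97$.

Over the remaining steps, the nonnegative sum $\sum\eta_t(\chi_t-\zeta_t)$ has mean at most $R/50$. It exceeds $R/8$ with probability at most $0.16$. The second run has only been conditioned on an event of probability at least $1/3$, so $\tilde{\mathbb P}(q_{T+1}<7R/8)\le0.24$. Outside these three failures, $y_{T+1}\ge\frac78R-\frac58R$. Hence

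$$
\tilde{\mathbb P}(y_{T+1}\ge R/4)\ge\tfrac12 .
$$

**Summing over scales.** The likelihood ratio of the sequence $\zeta$ has second moment at most $9\exp(O(\epsilon^2|W|))$. Cauchy–Schwarz and Markov's inequality give

$$
\tfrac1{36}\exp\big(-O(\epsilon^2|W|)\big)\le\mathbb P(y_{T+1}\ge R/4)\le4/R .
$$

Thus $\ln R\le O(1)+O(\epsilon^2|W|)$. Since $W\subseteq\{t:R/100\le\epsilon S_t<R\}$, the sets $W$ for $R=100^j$ are disjoint. Summing over all such $R\le\rho/2$ gives $\ln^2\rho=O(\ln\rho+\epsilon^2T)$. For large $\rho_0$, this implies $\lambda\sqrt T=\Omega(\ln\rho)$. ∎

## 5 Conclusion and limitations

Annealing protects against a large stepsize only if something undoes the displacement caused by the early steps. A projection does so at a known radius. Norm decay does so at an unknown one, and reduces the price of predetermined stepsizes from $\sqrt\rho$ to $(1/\sqrt2+o(1))\ln\rho$.

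Our upper bounds assume bounded gradients, which is stronger than the second-moment assumption of Attia and Koren (2025). The constants in (2) are not optimized, and we have not tested the method empirically. The sharp constant is proved for fixed penalties; for time-varying penalties we determine only the order.

## Appendix A: Proofs of Section 2

### A.1 Proof of Lemma 1

Let $F=f+\lambda\|\cdot\|$, with $\lambda=0$ in part (b). Set $z_k=x^\star$ and $v_k=(x_k-x^\star)/S_k$. For $t\ge k$, define

$$
z_{t+1}=\frac{S_{t+1}z_t+\eta_tx_{t+1}}{S_t},\qquad v_{t+1}=\frac{x_{t+1}-z_t}{S_t},\qquad\Phi_t=F(z_t)+\frac{S_t}2\|v_t\|^2 .
$$

Then $x_t-z_t=S_tv_t$. Also $\Phi_k\le f^\star+\lambda R+r_k^2/(2S_k)$ and $\Phi_{T+1}=F(x_{T+1})\ge f(x_{T+1})$.

The point $x_{t+1}$ minimizes $\langle g_t,x\rangle+\lambda_t\|x\|+\|x-x_t\|^2/(2\eta_t)$. With $u=\|x_{t+1}-x_t\|$, strong convexity gives

$$
\langle g_t,x_{t+1}-z_t\rangle+\lambda_t(\|x_{t+1}\|-\|z_t\|)\le\frac{S_t^2(\|v_t\|^2-\|v_{t+1}\|^2)-u^2}{2\eta_t}.
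$$

Put $X_t=\eta_t\langle\mathbb E_tg_t-g_t,v_t\rangle$. Convexity and the gradient bound give

$$
f(x_{t+1})-f(z_t)\le\langle g_t,x_{t+1}-z_t\rangle+2Gu+S_tX_t/\eta_t .
$$

Add these inequalities and use $2Gu-u^2/(2\eta_t)\le2\eta_tG^2$. Convexity of $F$ gives $F(z_{t+1})\le F(z_t)+\frac{\eta_t}{S_t}(F(x_{t+1})-F(z_t))$. Together these yield

$$
\begin{aligned}
\Phi_{t+1}-\Phi_t&\le\frac{2G^2\eta_t^2}{S_t}+X_t+\eta_t|\lambda_t-\lambda|\,\|v_{t+1}\|-\frac{\eta_t}2\|v_{t+1}\|^2\\
&\le\frac{2G^2\eta_t^2}{S_t}+X_t+\eta_t(\lambda_t-\lambda)^2-\frac{\eta_t}4\|v_{t+1}\|^2 .
\end{aligned}
$$

Summing and taking expectations proves (a).

For (b), Hoeffding's lemma gives $\mathbb E_te^{\beta X_t}\le\exp(\beta^2\eta_t^2G^2\|v_t\|^2/2)$. Take $\beta=1/(2\eta_kG^2)$ and apply Markov's inequality to the resulting supermartingale. With probability at least $1-\delta$,

$$
\sum_{t\ge k}X_t\le\frac14\sum_{t\ge k}\eta_t\|v_t\|^2+2\eta_kG^2\ln\frac1\delta .
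$$

By monotonicity, $\sum_{t\ge k}\eta_t\|v_t\|^2\le r_k^2/S_k+\sum_{t\ge k}\eta_t\|v_{t+1}\|^2$. Summing the potential inequality proves (b). ∎

### A.2 Proof of Lemma 2

Let $y=x_t-\eta_tg_t$ and $\gamma=\eta_t\lambda_t$, and suppose $r_{t+1}>KR$. Then $x_{t+1}\ne0$, so $x_{t+1}=s_0u$ with $u=y/\|y\|$ and $s_0=\|y\|-\gamma>0$.

Write $x^\star=au+w$ with $w\perp u$. The function $\phi(s)=\|su-x^\star\|=\sqrt{(s-a)^2+\|w\|^2}$ is convex, and $\phi(s_0)>R\ge\phi(0)$. Hence $s_0>a$, and

$$
\phi'(s_0)=\sqrt{1-\|w\|^2/r_{t+1}^2}\ge\sqrt{1-K^{-2}} .
$$

It follows that $r_{t+1}\le\|y-x^\star\|-\gamma\sqrt{1-K^{-2}}$. Taking $K=1$ gives the first claim. For the second, note that

$$
\|y-x^\star\|=\sqrt{r_t^2+2r_t\xi_t+\eta_t^2\|g_t\|^2}\le r_t+\xi_t+\frac{\eta_t^2\|g_t\|^2}{2r_t}.\qquad∎
$$

### A.3 Proof of Lemma 3

We use a hyperbolic cosine potential, as in Pinelis (1994). Let $W_s=0$ and $W_{t+1}=(W_t+X_t)_+$, so that $W_t=\max_{s\le j\le t}\sum_{i=j}^{t-1}X_i$. Fix $a>0$.

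On $[W_t-c_t,W_t+c_t]$, bound $\cosh(a\,\cdot)$ by its chord. The chord has nonnegative slope because $W_t\ge0$. Since $\mathbb E_tX_t\le0$,

$$
\mathbb E_t\cosh(aW_{t+1})\le\cosh(aW_t)\cosh(ac_t)\le\cosh(aW_t)\,e^{a^2c_t^2/2}.
$$

Let $V=\sum_{i\ge s}c_i^2$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\max_tW_t\ge y)\le2e^{a^2V/2-ay}$. Take $a=y/V$. ∎

## Appendix B: Sensitivity of linear methods

Call a method *linear* if its output is $-\sum_tw_tg_t$ for predetermined real weights $w_t$. Unprojected SGD with any predetermined schedule, weight decay, momentum and averaging has this form. The following elementary bound holds whatever the query points are.

**Proposition 5.** *Suppose a linear method has expected error at most $\kappa RG/\sqrt T$ on all problems with $\|x^\star\|\le R$, where $0<\kappa\le\sqrt T/2$. Then on some one-dimensional problem with $x^\star=0$, its error is at least $RG/(256\kappa\sqrt T)$ with probability at least $3/16$.*

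*Proof.* On $\epsilon|x-R|$, with $\epsilon=2\kappa G/\sqrt T$ and exact gradients, the output has magnitude at most $\epsilon\|w\|_1$. The guarantee forces $\|w\|_1\ge R\sqrt T/(4\kappa G)$.

Now take $f(x)=G|x|/(8\sqrt T)$, and add $G\zeta_t/2$ to its gradient, for independent uniform signs $\zeta_t$. By the Paley–Zygmund inequality, with probability at least $3/16$,

$$
\Big|\sum_tw_t\zeta_t\Big|\ge\frac{\|w\|_2}2\ge\frac{\|w\|_1}{2\sqrt T}.
$$

The output then has magnitude at least $G\|w\|_1/(8\sqrt T)$, so its error is at least $G^2\|w\|_1/(64T)$. ∎

A linear method tuned for radius $R$ therefore loses a factor $\Omega(\rho)$ at radius $R/\rho$. Taking $G=1$ and $R=\rho$ shows that its price is $\Omega(\min\{\sqrt\rho,\sqrt T\})$. This order is attained by averaged SGD tuned for radius $\sqrt\rho$, or by returning $x_1$.
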